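# Steering Q-learners Individually with a Common Reward: Two Sharp Thresholds in the Continuity Equation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a population game, all agents face the same rewards. We ask whether a time-varying game can nevertheless teach each Q-learner a separately prescribed behavior. We study this for two actions in the continuous-time continuity equation model of Hu, Leung, Leung and Soh. Agents are identified by their initial Q-values, and the horizon is unrestricted. Let $L$ be the Boltzmann parameter times the length of the reward interval. We prove that every assignment of greedy actions can be realized in every population, up to an arbitrarily small fraction of agents, if and only if $L>\ln 2$. For $L\le\ln2$, some assignment to four agents is already impossible. For policies there is a second threshold $\kappa\in[1,8]$. Below it, every bounded population merges exponentially fast in every game. Above it, every assignment of policies from a fixed interval can be approximated in mean. Neither threshold depends on the number of agents.

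## 1 Introduction

A platform or a road authority often has to offer the same incentives to all of its users. If the users learn, such incentives can move their average behavior. Finer control looks unlikely, since the incentives cannot depend on who receives them.

Hu, Leung, Leung and Soh [1] describe a population of Q-learners by a *continuity equation model* (CEM), and they allow the game to vary over time. One of their objections to the older *replicator equation model* (REM) [2, 3] is that agents with equal policies but different Q-values respond differently to the same reward. This suggests that Q-values could serve as addresses.

*Can one common, bounded reward schedule teach every agent whatever we have prescribed for that agent?*

In the REM the answer is no, because agents with equal policies keep equal policies. In the two-action CEM the answer depends on one number $L$, the Boltzmann parameter $\tau$ times the length of the reward interval.

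| Range | Arbitrary greedy actions | Policies |
|---|---|---|
| $L\le\ln2$ | impossible | merge exponentially fast |
| $\ln2<L<\kappa$ | possible | merge exponentially fast |
| $L>\kappa$ | possible | can be prescribed in an interval around $1/2$ |

Prescriptions are met up to an arbitrarily small error, and the schedule and its duration may depend on the population and the target. Merging is uniform over bounded sets of initial Q-values.

The constant $\ln 2$ comes from the asynchronous update. Each Q-value forgets its past at a rate proportional to the probability of its action. When $L>\ln2$, one Q-value can forget more than twice as fast as the other. The population can then be squeezed into a strip whose thickness is the square of its length, and at that scale a smooth map bends it appreciably.

Our contributions are:

- the exact threshold $\ln2$ for greedy actions, including the critical case (Theorem 1);
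- a conservation law for the CEM, and a proof that for $L>\ln 2$ it is the only constraint on the diffeomorphisms that arise as limits of magnified flows (Theorem 2);
- a single threshold $\kappa\in[1,8]$ between the merging of all policies and their individual control (Theorem 3).

## 2 Related Work

Cominetti, Melo and Sorin [4] studied the same frequency-weighted learning equation for finitely many players and proved convergence for small logit parameters. Our bound $\kappa\ge1$ is a contraction estimate of that kind. Goll, Heitzig and Barfuss [5] found oscillations in a discounted two-player version. Hu, Soh and Piliouras [6] proved that heterogeneous beliefs always merge under smooth fictitious play. These works keep the game fixed.

Work on steering learners uses player-specific payments [7, 8], a common reward aimed at a population distribution [9], or the moves of a participating player [10]. In our problem the reward is common and the target is individual.

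The closest mathematical results concern ensemble control. Agrachev and Sarychev [11] approximate diffeomorphisms by systems without drift. Kazandjian, Pozzoli and Sigalotti [12] and Agrachev and Kazandjian [13] treat Hamiltonian and volume-preserving systems without a bound on the control amplitude. Our system is dissipative and its controls are bounded, and Theorem 1 identifies exactly which bounds suffice.

Several of our tools are borrowed. Approximation by shears goes back to Andersén [14] and Turaev [15], and the use of magnified maps follows Turaev. Lloyd and Braunstein [16] used the fact that quadratic Hamiltonians and one of higher degree generate all polynomial ones. Lemma 5 is a borderline case of the bunching argument of smooth linearization theory. Lemma 7 combines an extremal norm, as in joint spectral radius theory [17], with the oscillating variation behind Goh's condition [18].

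## 3 Preliminaries

### 3.1 Population Games and Q-learning

There are two actions $a_1,a_2$. An agent with Q-values $q=(q_1,q_2)$ plays $a_j$ with probability $p_j(q)=e^{\tau q_j}/(e^{\tau q_1}+e^{\tau q_2})$, where $\tau>0$. Its *greedy action* is the one with the strictly larger Q-value. With learning rate $\alpha$, the CEM [1] for the density $f$ of Q-values is

$$\partial_tf+\alpha\sum_j\partial_{q_j}\big[f\,p_j(q)\,(R(a_j,o_t,t)-q_j)\big]=0,\qquad o_{j,t}=\int p_jf\,dq. \tag{1}$$

We assume that $R$ takes values in a given interval of length $L/\tau>0$. We measure rewards and Q-values from its midpoint in units of $1/\tau$, and time in units of $1/\alpha$. Then (1) transports the population along

$$\dot q_j=p_j(q)\,(r_j(t)-q_j),\qquad r(t)\in B_L:=[-L/2,L/2]^2, \tag{2}$$

where $\tau=1$ and $r_j(t)=R(a_j,o_t,t)$.

### 3.2 Reward Schedules

A *schedule* is a measurable map $r:[0,T]\to B_L$ with $T\ge0$. Every solution of (1) produces a schedule, and every schedule is a time-varying game. Our impossibility results therefore also cover rewards that react to the population state.

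Let $\Phi_t$ be the flow of (2), and let $\mathcal F_L$ be the set of all maps $\Phi_T$. This is a semigroup of smooth diffeomorphisms of $\mathbb R^2$, each mapping $B_L$ into itself. A *population* is a Borel probability measure $\mu$ of initial Q-values, possibly with atoms. Adding one constant to all rewards and Q-values leaves (2) unchanged, so we sometimes use $[0,L]^2$ in place of $B_L$.

The REM corresponds to $\dot q=r-q$. Its flow maps are $q\mapsto e^{-T}q+\text{const}$, so the agents that end with greedy action $a_1$ always form a half-plane $\{q_1-q_2>c\}$.

## 4 Continuity Equation Model Revisited

### 4.1 A Conservation Law

Put

$$u_j=e^{-q_j},\quad w=u_1+u_2,\quad v=u_2-u_1,\quad x=p_1=\frac{u_2}w,\quad y=p_2=\frac{u_1}w,\quad \delta_j=r_j-q_j.$$

Then $\dot u_j=-wxy\,\delta_j$. For a tangent vector $\xi(t)=D\Phi_t(q)\xi^0$, put

$$S=\xi_1+\xi_2,\qquad \Delta=\xi_2-\xi_1,\qquad I=w\Delta .$$

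Differentiating (2) gives

$$\dot\xi_1=-x\xi_1-xy\,\delta_1\Delta,\qquad \dot\xi_2=-y\xi_2+xy\,\delta_2\Delta, \tag{3}$$

and hence

$$\dot I=v\xi_1-yI=v\xi_2-xI=\frac{vS-I}2,\qquad \dot S=-\frac S2+\Big(\frac v2-\dot v\Big)\frac I{w^2}. \tag{4}$$

The trace of (3) is $-1+xy(\delta_1+\delta_2)=-1-\dot w/w$. Thus, for every schedule,

$$w(\Phi_t(q))\,\det D\Phi_t(q)=e^{-t}\,w(q). \tag{5}$$

The weighted area $w\,dq$ shrinks at a rate that no game can alter.

We also need the second derivative $\zeta(t)=D^2\Phi_t(q)(\xi^0,\xi^0)$. Let $V$ be the vector field in (2). Then $\dot\zeta=DV\zeta+D^2V(\xi,\xi)$, where

$$D^2V(\xi,\xi)=xy\Delta\,\big(2\xi_1-(x-y)\Delta\delta_1,\ -2\xi_2+(x-y)\Delta\delta_2\big).$$

Writing $\xi\wedge\zeta=\xi_1\zeta_2-\xi_2\zeta_1$ and using the trace computed above, we obtain

$$\frac d{dt}\big(e^tw\;\xi\wedge\zeta\big)=e^twxy\,\Delta\,\big[(x-y)\Delta(\delta_2\xi_1+\delta_1\xi_2)-4\xi_1\xi_2\big]. \tag{6}$$

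### 4.2 Elementary Moves

Any polygonal path in the interior of $B_L$, traversed slowly enough, is a trajectory of (2): take $r_j=q_j+\dot q_j/p_j$. We describe schedules by such reference paths and use three kinds of moves.

*Waiting at $c$.* Under $r=c$, each $q_j-c_j$ is multiplied by $\exp(-\int p_j\,dt)$ and decays exponentially. Consequently, uniformly in $t\ge0$ and $|z|\le1$,

$$\big(\Phi_t(c+z)-c\big)_j=z_j\,e^{-p_j(c)t}\,(1+O(|z|)). \tag{7}$$

*Moving parallel to an axis.* On a vertical move $\delta_1=0$. If $\xi_1$ starts at zero, it stays zero and $\dot I=-yI$. On a horizontal move $\dot\xi_2=-y\xi_2$.

*Moving along the diagonal $q_1=q_2$.* Here $v=0$, so $S$ and $I$ are both multiplied by $e^{-t/2}$.

Call $F\in\mathcal F_L$ a *loop* if $F(0)=0$.

**Lemma 1.** *For every $L>0$, the positive multiples of the matrices $DF(0)$, with $F$ a loop, are dense in $GL_2^+(\mathbb R)$.*

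*Proof.* Their closure in $GL_2^+$ is a semigroup. Fix $\theta\ne0$ and $|s|<L/2$, and let $\eta$ be small with the sign of $\theta$. Move along the diagonal to $(s,s)$, and then to $(s+\eta,s-\eta)$ in time $O(|\eta|)$. Wait there for time $2\theta/\tanh\eta$, and retrace the path.

Up to positive scalars, the wait has derivative $\operatorname{diag}(e^{-\theta},e^\theta)$, and the outward diagonal move sends $(S,\Delta)$ to $(S,e^s\Delta)$. Let $\eta\to0$. In the coordinates $(S,\Delta)$, the closure then contains

$$\exp\left(\theta\begin{pmatrix}0&e^s\\e^{-s}&0\end{pmatrix}\right),\qquad\theta\in\mathbb R .$$

For two different values of $s$, the matrices in the exponent generate the Lie algebra $\mathfrak{sl}_2$. So these one-parameter groups generate $SL_2(\mathbb R)$. ∎

## 5 Steering Greedy Actions

A *target* is a Borel set $E\subset\mathbb R^2$. An agent starting at $q$ is *correct* under $\Phi$ if the greedy action of $\Phi(q)$ is $a_1$ when $q\in E$, and $a_2$ when $q\notin E$.

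**Theorem 1.**

*(a) Let $L>\ln2$. For every population $\mu$, target $E$ and $\varepsilon>0$, some $\Phi\in\mathcal F_L$ makes a mass of at least $1-\varepsilon$ correct. In particular, finitely many agents with distinct initial Q-values can be given arbitrary greedy actions.*

*(b) Let $L\le\ln2$. Some assignment of greedy actions to four distinct points of $B_L$ is realized by no schedule. Moreover, for every population with a density supported in $B_L$ and every $\varepsilon>0$, there is a target for which no schedule makes a mass above $\frac12+\varepsilon$ correct.*

The diagonal is invariant when $r_1=r_2$. So the greedy actions in (a) persist forever if the two rewards are kept equal afterwards.

### 5.1 Above the Threshold

We first work with very small populations around the origin. Let $\mathcal G$ be the set of continuous maps $\Psi:\mathbb R^2\to\mathbb R^2$ with the following property. For all small $\varepsilon>0$ there are $\Phi^\varepsilon\in\mathcal F_L$ and $\varepsilon'>0$ such that, as $\varepsilon\to0$,

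$$\varepsilon'\to0\quad\text{and}\quad \Phi^\varepsilon(\varepsilon z)/\varepsilon'\to\Psi(z)\ \text{ locally uniformly in } z.$$

The set $\mathcal G$ is closed under composition and, by a diagonal argument, under locally uniform limits. By Lemma 1 it contains $GL_2^+$. It also contains the translations. Indeed, for $b\in\mathbb R^2$ and a small fixed $\eta>0$, the reward $\eta b$ applied for time $2\varepsilon/\eta$ sends $\varepsilon z$ to $\varepsilon(z+b)+O(\varepsilon^2)$.

**Lemma 2.** *If $L>\ln2$, then $\mathcal G$ contains $(z_1+Cz_2^2,\,z_2)$ for every real $C$.*

*Proof.* Choose interior points $c=(c_1,c_2)$ and $c'=(c_1,c_2')$ of $B_L$ with $c_1-c_2>\ln2$ and $c_2'>c_1$. Then $x>2y$ at $c$, and $y>x$ at $c'$.

*A map that bends without tilting.* Start at $c$ and move vertically to $(c_1,c_1)$. Move down the diagonal to $(c_2,c_2)$ and back, and then vertically to $c'$. Let $F$ be the resulting flow map, and take $\xi^0=(0,1)$.

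On the first leg $\xi_1=\delta_1=0$, so the right side of (6) vanishes. On the diagonal $S,\Delta>0$ and $\Delta/S=w(c_1,c_1)/w$. Hence $4\xi_1\xi_2=S^2-\Delta^2$ is positive during the excursion and zero at its end. The right side of (6) is therefore negative on the excursion and zero on the last leg. At the end $\xi_1=0$, $\xi_2>0$ and $\zeta_1\neq0$. In other words,

$$\partial_2F_1(c)=0,\qquad A_2:=\partial_2F_2(c)>0,\qquad C_0:=\tfrac12\partial_2^2F_1(c)\ne0.$$

By (5), also $A_1:=\partial_1F_1(c)>0$.

*Squeezing and restoring.* Start from $c+\varepsilon z$ and wait at $c$ until $e^{(x-2y)t}=1/\varepsilon$. Put $\ell=\varepsilon e^{-yt}$, so that $\varepsilon e^{-xt}=\ell^2$. By (7) the agent is now at

$$c+\big(\ell^2(z_1+o(1)),\ \ell(z_2+o(1))\big).$$

The map $F$ sends it to

$$c'+\big(\ell^2(A_1z_1+C_0z_2^2+o(1)),\ \ell(A_2z_2+o(1))\big).$$

At $c'$ the second coordinate contracts faster. Wait there until the two scales have a common value $\varepsilon'$. By (7), the displacement from $c'$ divided by $\varepsilon'$ tends to $(A_1z_1+C_0z_2^2,\,A_2z_2)$, locally uniformly.

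Fixed moves from $0$ to $c$ and from $c'$ to $0$ contribute only linear factors in $GL_2^+$. These factors, and $A_1,A_2$, can be removed within $\mathcal G$. This gives the shear for one $C\ne0$. Conjugating by nonzero multiples of the identity gives every $C\ne0$. ∎

**Lemma 3.** *If $L>\ln2$, then $\mathcal G$ contains every smooth diffeomorphism of $\mathbb R^2$ with constant positive Jacobian.*

*Proof.* This is the standard generation argument [14–16]. Call a smooth function *good* if each forward or backward time map of its Hamiltonian flow is a uniform limit of elements of $\mathcal G$ on every compact subset of its domain. By the Trotter sum and commutator formulas, the good functions form a Lie algebra under the Poisson bracket. This algebra is closed under rotations and under $C^2_{\rm loc}$ limits.

Polynomials of degree at most two are good. By Lemma 2 so is $z_2^3$. The rotations of $z_1^k$ span the homogeneous polynomials of degree $k$, and $\{z_1^k,z_1^2z_2\}=kz_1^{k+1}$. By induction all polynomials are good, and hence all smooth functions are good.

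After composing with an affine map, we may assume that the given diffeomorphism has $\Psi(0)=0$ and $D\Psi(0)=\mathrm{Id}$. Then $\Psi(sz)/s$, $0\le s\le1$, is a smooth area-preserving isotopy from the identity to $\Psi$. It is generated by a time-dependent Hamiltonian. Freezing this Hamiltonian on short time intervals approximates $\Psi$ on compact sets by compositions of good flows. ∎

We now return to populations of ordinary size.

**Theorem 2.** *Let $L>\ln2$, and let $\Psi$ be a smooth diffeomorphism of $\mathbb R^2$. The following are equivalent.*

1. *There are $\Phi^n\in\mathcal F_L$ and positive $\varepsilon_n\to0$ with $\Phi^n/\varepsilon_n\to\Psi$ locally uniformly.*
2. *$\det D\Psi(q)$ is a positive constant times $e^{-q_1}+e^{-q_2}$.*

*Proof.* Let $\phi_t$ be the flow for $r=0$. It is complete, the origin attracts every point, and the linear part at the origin is $-\frac12\mathrm{Id}$. An analytic vector field with this linear part is analytically conjugate to it near the origin (Poincaré's theorem). So there is a local diffeomorphism $h$ with $Dh(0)=\mathrm{Id}$ and $h=e^{t/2}h\circ\phi_t$. This identity extends $h$ to a diffeomorphism of $\mathbb R^2$ and shows that $e^{t/2}\phi_t\to h$ in $C^1_{\rm loc}$. By (5), $\det Dh=w/2$.

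If 2 holds, then $\Psi\circ h^{-1}\in\mathcal G$ by Lemma 3. Apply $\phi_t$ and then the corresponding $\Phi^\varepsilon$ with $\varepsilon=e^{-t/2}$. Letting $t\to\infty$ gives 1.

If 1 holds, then $\Phi^n\to0$ locally uniformly. By (5), the Jacobian of $\Phi^n/\varepsilon_n$ is $c_nw(1+o(1))$ for constants $c_n>0$. By stability of the degree, $\Psi$ preserves orientation, and the areas of the images of any disc $U$ converge to the area of $\Psi(U)$. Thus $c_n\to c>0$ and $\det D\Psi=cw$. ∎

**Corollary 1.** *Let $\mu$ be a population, $g:\mathbb R^2\to[-1,1]$ a Borel function, $\lambda$ a nonzero linear form, and $\varepsilon>0$. There are a diffeomorphism $\Psi$ satisfying condition 2 and a compact set $K$ with $\mu(K)>1-\varepsilon$ such that $|\lambda\circ\Psi-g|<\varepsilon$ on $K$.*

*Proof.* Work in the coordinates $z=h(q)$. By Lusin's theorem, $g$ is continuous on a compact set of mass above $1-\varepsilon/2$. Choose a square grid whose lines have zero mass, so fine that on this set $g$ varies by less than $\varepsilon/2$ within each cell. Remove a thin open neighborhood of the grid lines to obtain $K$.

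Choose a smooth function $P(z_2)$ that is constant on each trimmed row of cells. Take the constants so far apart that $z_1+P(z_2)$ maps the finitely many trimmed cells meeting $K$ to disjoint compact intervals. Choose a smooth $G$ that equals, on each interval, a value of $g|_K$ in the corresponding cell. The diffeomorphism

$$z\mapsto\big(z_1+P(z_2),\ \eta z_2+G(z_1+P(z_2))\big)$$

has Jacobian $\eta$. For small $\eta>0$, its second coordinate is within $\varepsilon$ of $g$ on $K$. Compose it with a matrix $M\in GL_2^+$ satisfying $\lambda(Mz)=z_2$. ∎

*Proof of Theorem 1(a).* Apply Corollary 1 with $\varepsilon<1$, $\lambda(z)=z_1-z_2$, and $g=1$ on $E$, $g=-1$ elsewhere. By Theorem 2, for large $n$ all agents in $K$ are correct under $\Phi^n$. For $k$ agents, take the uniform measure and $\varepsilon<1/k$. ∎

### 5.2 At and Below the Threshold

We must exclude bending by any schedule, however long or rapidly varying. It suffices to treat rewards and Q-values in $[0,\ln2]^2$. There $u_1,u_2\in[\frac12,1]$ and

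$$\sigma:=\min(x,y)-\tfrac13\ge0.$$

Define

$$J=I/2,\qquad \chi_1=\xi_1+(1-u_1)J,\qquad\chi_2=\xi_2-(1-u_2)J,\qquad N=\max(|\chi_1|,|\chi_2|,|J|).$$

The norm $N$ is uniformly equivalent to $|\xi|$.

**Lemma 4.** *Along every trajectory in this square, $\dot N\le-(\frac13+\frac\sigma{10})N$ almost everywhere.*

*Proof.* It suffices to differentiate a term that attains the maximum, and we may take $N=1$ at the time considered. Changing the sign of $\xi$ and exchanging the actions leaves two cases.

*Case 1: $J=1$ and $v\ge0$.* Since $w\le2u_2$,

$$\xi_1=\chi_2+1-u_2-2/w\le2-u_2-1/u_2\le0.$$

By (4), $\dot J\le-y\le-\frac13-\sigma$.

*Case 2: $\chi_2=1$.* We have $\chi_2-\chi_1=(w+2/w-2)J$ with a positive coefficient, so $0\le J\le1$. Put $a=u_1-\frac12$ and $b=1-u_2$, both in $[0,\frac12]$. Then

$$w=\tfrac32+a-b,\qquad v=\tfrac12-a-b,\qquad y-\tfrac13=\frac{2a+b}{3w}.$$

Substituting $\xi_2=1+bJ$ and $\dot b=wxy\,\delta_2$, and using (3) and (4), we get

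$$w(\dot\chi_2+y)=\underbrace{bv\Big[J\Big(1-\frac{bw}2\Big)-\frac w2\Big]}_{T_1}+\underbrace{Jxy\,\delta_2\,(2-w^2)}_{T_2}.$$

Note that $bw\le b(2-b)\le\frac34$ and $w(1+b)\ge(\frac32-b)(1+b)\ge\frac32$. So the square bracket lies in $[-w/2,\,1/4]$. If $v\ge0$ then $v\le\frac12-b$, and if $v<0$ then $|v|\le a$. In both cases

$$T_1\le\tfrac14b(\tfrac12-b)+\tfrac38a .$$

Suppose $w^2\le2$. Then $0\le2-w^2\le3b-\frac14$ and $\delta_2\le\ln2+\ln(1-b)\le0.7-b$. Since $xy\le\frac14$,

$$T_1+T_2\le\tfrac38a+\tfrac14(-4b^2+2.85b-0.175)\le\tfrac38a+0.3b .$$

The last step holds because $4b^2-1.65b+0.175$ has negative discriminant.

Suppose $w^2>2$. Then $w^2-2\le\frac14+\frac72(a-b)_+$ and $-\delta_2\le-\ln(1-b)\le1.4b$. Since $b(a-b)_+\le a^2/4\le a/8$, we get $T_2\le0.16a+0.09b$. Hence $T_1+T_2\le0.535a+0.215b$.

In both situations $T_1+T_2\le0.3(2a+b)$. Therefore

$$\dot\chi_2\le-y+0.9\,(y-\tfrac13)\le-\tfrac13-\tfrac\sigma{10}.\qquad∎$$

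**Lemma 5.** *There is a constant $C$ such that $\|D\Phi(q)^{-1}D^2\Phi(q)\|\le C$ for all $L\le\ln2$, $\Phi\in\mathcal F_L$ and $q\in B_L$.*

*Proof.* Below, $C$ denotes constants independent of the schedule and its duration, and integrals run over the whole schedule. Take $|\xi^0|=1$ and put

$$m=e^tN^3,\qquad n=e^tN|\xi_1\xi_2|.$$

The right side of (6) has absolute value at most $C(m|\delta|+n)$. We bound the integrals of both terms.

By Lemma 4, $\dot m\le-0.3\,\sigma m$. So $m$ is nonincreasing and $\int\sigma m\le C$.

Let $k_j=\min(q_j,\ln2-q_j)$. Then $k_j\le C\sigma$. Indeed, if $y\le x$, then $\sigma\ge(2a+b)/6$, $\ln2-q_1\le2a$ and $q_2\le1.4b$, and the other case is symmetric. With $\varphi_j=q_j(\ln2-q_j)$, we claim that

$$(\ln2)\,p_j|\delta_j|\le\dot\varphi_j+4(\ln2)\,k_j .$$

If $k_j=q_j$, this follows from $|\delta_j|\le\delta_j+2k_j$ and $\dot\varphi_j=p_j\delta_j(\ln2-2k_j)$. Otherwise the same argument applies with $-\delta_j$ in place of $\delta_j$. Since $m$ is nonincreasing, integration by parts gives $\int m\dot\varphi_j\le m(0)\max\varphi_j$. As $p_j\ge\frac13$, we conclude that $\int m|\delta|\le C$.

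By (3), $\frac d{dt}(\xi_1\xi_2)=-\xi_1\xi_2+O(|\delta|N^2)$. With Lemma 4 this gives $\dot n\le-n/3+Cm|\delta|$. Hence $\int n\le C$.

Let $\mathcal B=D\Phi^{-1}D^2\Phi$, a symmetric bilinear map. By (5), the final value of $e^tw\,\xi\wedge\zeta$ is $w(q)\,\xi^0\wedge\mathcal B(\xi^0,\xi^0)$. By (6), this cubic form in $\xi^0$ is therefore bounded on the unit circle. So its coefficients

$$\mathcal B^2_{11},\qquad 2\mathcal B^2_{12}-\mathcal B^1_{11},\qquad \mathcal B^2_{22}-2\mathcal B^1_{12},\qquad -\mathcal B^1_{22}$$

are bounded. The two traces $\sum_i\mathcal B^i_{ik}=\partial_k\ln\det D\Phi$ are bounded by (5), because $D\Phi$ is bounded by Lemma 4. These six linear combinations determine $\mathcal B$. ∎

*Proof of Theorem 1(b).* Let $g(q)$ be the first coordinate of $\Phi(q)$ minus the second. Then $Dg\ne0$, and Lemma 5 gives $\|D^2g\|\le C|Dg|$ on $B_L$. By Grönwall's inequality and Taylor's formula, uniformly in $\Phi$,

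$$|g(q)-g(c)-Dg(c)(q-c)|\le C\,|Dg(c)|\,|q-c|^2\qquad(q,c\in B_L). \tag{8}$$

Take an equilateral triangle in $B_L$ with center $c$ and circumradius $\eta<1/(2C)$. At some vertex $Dg(c)(q-c)\ge\eta|Dg(c)|/2$, and there $g(q)>g(c)$. So no schedule gives $a_1$ to the center and $a_2$ to all three vertices.

Next, divide $B_L$ into squares of small side $\eta$. By (8), in each square $\{g>0\}$ differs from a half-plane by a set of area $O(\eta^3)$. Thus $\operatorname{sgn}g$ lies within $O(\eta)$ of a compact subset of $L^1(B_L)$ that does not depend on $\Phi$. The functions $\operatorname{sgn}g$ therefore form a totally bounded set in $L^1$. So do the functions $f\operatorname{sgn}g$, for any fixed density $f$ on $B_L$.

The stripes $s_k(q)=\operatorname{sgn}\sin(kq_1)$ tend to zero weak-\* in $L^\infty$. Hence $\int s_kf\operatorname{sgn}g\to0$ uniformly in $\Phi$. For the target $\{s_k=1\}$, the correct mass is $\frac12+\frac12\int s_kf\operatorname{sgn}g$. Take $k$ large. ∎

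## 6 Steering Policies

The preferences created in Section 5 are faint, since the two Q-values of each agent end up close together. We now determine when they can be amplified.

**Theorem 3.** *There is a constant $\kappa\in[1,8]$ with the following properties.*

*(a) If $L<\kappa$ and $K\subset\mathbb R^2$ is bounded, there are $C,c>0$ such that $\operatorname{diam}\Phi_t(K)\le Ce^{-ct}$ for every schedule.*

*(b) If $L>\kappa$, there is $\rho(L)>0$ such that, for every population $\mu$ and every Borel function $\pi:\mathbb R^2\to[\frac12-\rho(L),\frac12+\rho(L)]$,*

$$\inf_{\Phi\in\mathcal F_L}\int\big|p_1(\Phi(q))-\pi(q)\big|\,d\mu(q)=0.$$

*One can take $\rho(L)\to\frac12$ as $L\to\infty$.*

### 6.1 Locating the Threshold

Let $G_L(t)$ be the supremum of $\|D\Phi_t(q)\|$ over all schedules and all $q\in B_L$. It is submultiplicative in $t$ and nondecreasing in $L$. Define

$$\kappa=\sup\{L:\ G_L(t)<1\text{ for some }t\}.$$

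*Proof of Theorem 3(a).* Choose $L<L'<\kappa$. Then $G_{L'}$ decays exponentially. Trajectories from $K$ stay in a fixed square, on which $p_1$ and $p_2$ are bounded below. So they enter $B_{L'}$ by a time independent of the schedule. The claim follows because $B_{L'}$ is convex. ∎

**Lemma 6.** $1\le\kappa\le8$.

*Proof.* On $B_L$ we have $|\delta_j|\le L$. By Cauchy–Schwarz, $xy(|\xi_1|+|\xi_2|)^2\le x\xi_1^2+y\xi_2^2$. So (3) gives

$$\tfrac12\tfrac d{dt}|\xi|^2\le-(1-L)(x\xi_1^2+y\xi_2^2),$$

and $\kappa\ge1$.

For the upper bound, work in $[0,8]^2$ and start at $(7,1)$ with $\xi=(0,1)$.

1. Use $r=(7,8)$ until $q=(7,7)$. Then $\xi_1=0$ and $\int y\,dt=\ln7$. So $I$ is divided by $7$, and $S=\Delta=(1+e^6)/14$.
2. Use $r=(0,0)$ until $q=(1,1)$. Then $e^{-t/2}=1/7$ and $\Delta>0$. So $\xi_2>S/2=(1+e^6)/196>2$.
3. Use $r=(8,1)$ until $q=(7,1)$. Here $\int y\,dt=\int_0^6\frac{e^{-z}}{7-z}dz\le\frac14+e^{-3}<0.3$.

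The derivative $M$ of this cycle has $M_{22}>2e^{-0.3}$. By (3), $\ln\|\xi\|_\infty$ grows at rate at most $2\|\dot q\|_\infty$, so $|M_{11}|\le e^{36}$. Now wait at $(7,1)$, where $y<1/400$, for time $50$. The resulting derivative has trace above $2e^{-0.425}-e^{-13}>1.3$ and determinant in $(0,e^{-50})$. It therefore has an eigenvalue above $1$. Repeating the cycle shows that $G_8$ is unbounded, so $\kappa\le8$. ∎

### 6.2 From Non-Contraction to Individual Control

The definition of $\kappa$ leaves room for a range of $L$ in which differences between agents can survive but cannot grow without bound. The next lemma excludes such a range.

**Lemma 7.** *If $L>\kappa$, then $G_L$ is unbounded.*

*Proof.* Fix $\kappa<L_0<L$, so that $G_{L_0}(t)\ge1$ for all $t$. Suppose that $G_L\le C$, and define

$$\|\xi\|_q=\sup_{\Phi\in\mathcal F_L}|D\Phi(q)\xi|\qquad(q\in B_L).$$

This norm lies between $|\xi|$ and $C|\xi|$, and it is nonincreasing under every schedule in $B_L$. It is continuous on $B_{L_0}\times\mathbb R^2$, because any $q,q'\in B_{L_0}$ can be joined in either direction with derivative $\mathrm{Id}+O(|q-q'|)$.

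*Step 1: a trajectory of constant norm.* For each $k$, take a trajectory with states and rewards in $B_{L_0}$ such that $|\xi(0)|=1$ and $|\xi(k^2)|\ge\frac12$. Its norm stays in $[\frac12,C]$, and on some window of length $k$ it drops by at most $C/k$. Center these windows at time zero. Pass to a subsequence along which $(q,\xi)$ converges locally uniformly and $r$ converges weak-\*. Equations (2) and (3) are affine in $r$. The limit is therefore a trajectory on all of $\mathbb R$, with rewards in $B_{L_0}$ and constant positive norm.

*Step 2: at some time $v\xi_1\xi_2I\ne0$.* Otherwise (4) gives $\frac d{dt}I^2\le-2\min(x,y)I^2$ at all times. Since $I$ is bounded on $\mathbb R$, it vanishes identically. Then $\dot\xi_j=-p_j\xi_j$, and boundedness forces $\xi=0$, a contradiction.

*Step 3: the trajectory maximizes a line integral.* Restrict to a compact time interval on which $v\xi_1\xi_2I\ne0$. Put $s=S/I$ and $\gamma=(v,w,s)$, and note that $(v,w)$ determines $q$. Define

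$$\beta=\frac v2\Big(\frac1{w^2}-s^2\Big),\qquad\vartheta=ds+\frac{dv}{w^2},\qquad\omega=\frac{vs-1}{2\beta}\,\vartheta .$$

Along $\gamma$ we have $\beta=-2v\xi_1\xi_2/I^2\ne0$. Equations (4) are equivalent to

$$\vartheta(\dot\gamma)=\beta,\qquad \tfrac d{dt}\ln|I|=\omega(\dot\gamma).$$

Let $\eta(t)\in\mathbb R^3$ be smooth and supported inside the interval. After a time change with speed $1+O(\varepsilon)$, the curve $\gamma+\varepsilon\eta$ also satisfies the first equation. Its rewards $q_j+\dot q_j/p_j$ are within $O(\varepsilon)$ of $B_{L_0}$, so they lie in $B_L$ for small $|\varepsilon|$. The final $q$ is unchanged, and the final $\xi$ is multiplied by $\exp(\int_{\gamma+\varepsilon\eta}\omega-\int_\gamma\omega)$. Since the norm cannot increase, $\int_{\gamma+\varepsilon\eta}\omega$ has a local maximum at $\varepsilon=0$.

*Step 4: no such maximum exists.* The form $d\omega$ vanishes nowhere along $\gamma$. Where $vs\ne1$, the form $\omega\wedge d\omega$ is a nonzero multiple of $\vartheta\wedge d\vartheta=2w^{-3}\,ds\wedge dv\wedge dw$. Where $vs=1$, we have $d\omega=(2\beta)^{-1}(s-v/w^2)\,dv\wedge ds$, which is nonzero because $|v|<w$.

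The derivative of the line integral in $\varepsilon$ is $\int d\omega_{\gamma+\varepsilon\eta}(\eta,\dot\gamma+\varepsilon\dot\eta)\,dt$. Its second derivative at zero is therefore

$$\int d\omega_\gamma(\eta,\dot\eta)\,dt+O\Big(\int|\eta|^2dt\Big).$$

Choose constant vectors $X,Y$ with $d\omega_\gamma(X,Y)>0$ on a subinterval, and a nonzero bump function $\varphi$ supported there. Take $\eta=\varphi(t)(X\cos kt+Y\sin kt)$. The first term equals $k\int\varphi^2d\omega_\gamma(X,Y)\,dt$, and the second is bounded in $k$. For large $k$ the second derivative is positive, contradicting Step 3. ∎

*Proof of Theorem 3(b).* Choose $\kappa<L_1<L$. By Lemma 7, $G_{L_1}$ is unbounded. With rewards in $B_L$, every point of $B_{L_1}$ can be joined to and from the origin in bounded time. So the derivatives $DF(0)$ of loops form an unbounded semigroup.

By Lemma 1, this semigroup contains a basis $M_1,\dots,M_4$ of the $2\times2$ matrices. Since $\max_i|\operatorname{tr}(MM_i)|$ is a norm in $M$, the traces are unbounded too. By (5), the determinants lie in $(0,1]$. Squaring a loop whose trace exceeds $2$ in absolute value gives a loop $F$ such that $DF(0)$ has eigenvalues $\nu>1>\nu'>0$.

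Hartman's theorem [19] states that a $C^2$ planar diffeomorphism is $C^1$-conjugate to its derivative near a hyperbolic fixed point. Let $H$ be such a conjugacy for $F$, with $H(0)=0$ and $DH(0)=\mathrm{Id}$. Let $z_*$ be a sufficiently short eigenvector for $\nu$, and let $\lambda$ be the left eigenvector for $\nu$ with $\lambda(z_*)=1$. Put $\Gamma(s)=H^{-1}(sz_*)$. Uniformly for $z$ in compact subsets of $\{|\lambda|\le2\}$, the first $n$ iterates of $\nu^{-n}z$ stay in the chart for large $n$, and

$$F^n(\nu^{-n}z)=H^{-1}\big(DF(0)^nH(\nu^{-n}z)\big)\to\Gamma(\lambda(z)). \tag{9}$$

By Lemma 1 there is a loop $F_0$ such that $DF_0(0)z_*$ is transverse to the diagonal. After shortening $z_*$, the points $F_0(\Gamma(\pm1))$ lie on opposite sides of the diagonal. So the image of $[-1,1]$ under $\psi=p_1\circ F_0\circ\Gamma$ contains an interval $[\frac12-\rho,\frac12+\rho]$ with $\rho>0$.

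By approximation we may assume that $\pi$ takes finitely many values. Choose a Borel function $g$ with values in $[-1,1]$ and $\psi\circ g=\pi$. Take $\Psi$ and $K$ from Corollary 1 for $g$, $\lambda$ and a small $\varepsilon$. Since $L>1>\ln2$, Theorem 2 gives $\Phi^k/\varepsilon_k\to\Psi$. By (7), after appending a wait at the origin we may assume that $\varepsilon_k=\nu^{-n_k}$ with integers $n_k$. By (9),

$$p_1\circ F_0\circ F^{n_k}\circ\Phi^k\to\psi\circ\lambda\circ\Psi\quad\text{uniformly on }K.$$

Letting $\varepsilon\to0$ shows that the infimum is zero.

Finally, fix $F$, $F_0$ and $\Gamma$ for $L=9$. For larger $L$, the argument still works with $F_0$ replaced by $F_1\circ F_0$, for any $F_1\in\mathcal F_L$. Let $F_1$ apply the reward $(L/2,L/2)$ for time $2T/L$. As $L\to\infty$, it converges to the time-$T$ flow of $\dot q=p(q)$, along which $z=q_1-q_2$ satisfies $\dot z=\tanh(z/2)$. Taking first $T$ and then $L$ large makes the policies at the two endpoints as close to $0$ and $1$ as desired. Hence we can take $\rho(L)\to\frac12$. ∎

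## 7 Discussion

The Q-values that the REM discards allow a common reward to address agents individually. The games in [1] have reward intervals of length $2$ and default parameter $\tau=3$, so $L=6$. A time-varying game with those parameters can already assign arbitrary greedy actions.

Two reward levels suffice in Theorems 1(a) and 3(b). Every schedule is a weak-\* limit of piecewise constant schedules with values at the corners of $B_L$, and the corresponding flows converge locally uniformly.

Our results concern the continuous-time model. The schedules pass through very concentrated populations, so a stochastic implementation may need a very small learning rate. We give no bound on that rate or on the duration of the schedules. We have also not determined the value of $\kappa$, the behavior of policies at $L=\kappa$, or the thresholds for more than two actions.
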